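\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\re}{{\mathbb R}}
\newcommand{\z}{{\mathbb Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\title{The Butterfly subdivision scheme:\\ convergence and exact regularity\\ for all values of the tension parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Butterfly subdivision scheme for every real value of its tension parameter~$\omega$. On the regular triangular mesh the scheme converges if and only if $-\frac1{12}<\omega<\frac14$, it generates $C^1$ functions if and only if $0<\omega<\frac18$, and its H\"older exponent is given by an elementary formula. This proves a conjecture of Guglielmi and Protasov. The proof is based on a discrete maximum principle and uses no computer.

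We give two applications. For the same range $-\frac1{12}<\omega<\frac14$, the scheme converges on every finite triangulation of a closed surface, whatever the valences. On the regular mesh, convergence and $C^1$ smoothness persist when the tension is a uniformly continuous function of the point with values in a compact part of the respective interval.
\end{abstract}

\section{Introduction}\label{s1}

The {\em Butterfly scheme} was introduced in 1990 by Dyn, Levin, and Gregory~\cite{DLG} and is a standard method of interpolating data on a triangulation by a surface. At each iteration it keeps the old values and inserts a new one at the midpoint of every edge. The new value depends on eight neighbors and on a real {\em tension parameter}~$\omega$, which controls the shape of the surface. Three questions have accompanied the scheme from the start. For which $\omega$ does it converge? For which $\omega$ is the limit continuously differentiable? What is its H\"older exponent?

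On the regular mesh, smoothness for small positive $\omega$ was proved in~\cite{DLM}. Explicit sufficient conditions followed, such as $0<\omega<\frac1{12}$ (see \cite{Gr,QG} and the survey~\cite{DL}). Vertices of valence other than six were studied in \cite{SDL,Z}. The univariate prototype is the four-point scheme, for which the exact interval of $C^1$ smoothness, $0<\omega<0.19273\ldots$, was found by Hechler, M\"o\ss ner, and Reif~\cite{HMR}. To our knowledge, for the Butterfly scheme neither the interval of convergence nor that of smoothness has been determined.

The obstacle is that sharp answers depend on a joint spectral radius.

\begin{defi}\label{d1}
The joint spectral radius of a finite family of matrices is the limit, as $n\to\infty$, of $\max\|\Pi\|^{1/n}$ over all products $\Pi$ of $n$ matrices of the family. A product of length $n$ is spectrum maximizing (s.m.p.) if the $n$-th root of its spectral radius equals this limit.
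\end{defi}

For the Butterfly scheme the family consists of four $24\times24$-matrices depending on~$\omega$. Guglielmi and Protasov~\cite{GP} extended their invariant polytope algorithm~\cite{GP13} to families with several s.m.p.'s and applied it to these matrices. They found the precise regularity for $\omega=\frac1{16}$, proved divergence for $\omega=\frac14$, and computed the exponent for $\omega=\frac k{64}$, $k=0,\ldots,16$. On this evidence they conjectured that the scheme converges for all $\omega\in[0,\frac14)$.

In this paper we answer the three questions on the regular mesh for all real~$\omega$, and in particular prove that conjecture (Theorem~\ref{th1}). We then extend the convergence result to finite triangulations of closed surfaces (Section~\ref{s5}) and treat variable tension on the regular mesh (Section~\ref{s6}).

\section{Statement of the problem}\label{s2}

Let $e_1,e_2,e_3\in\re^2$ be unit vectors with zero sum, let $\Lambda$ be the lattice they generate, and let $\Lambda_n=2^{-n}\Lambda$. Joining the nearest points of $\Lambda_n$ gives the {\em regular mesh of level}~$n$. The {\em stencil} of an edge $pq$ consists of the eight vertices
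\begin{equation}\label{stencil}
\begin{array}{ccccc}
u & & c & & v\\
 & p & & q & \\
u' & & c' & & v'
\end{array}
\end{equation}
Thus $pqc$ and $pqc'$ are triangles of the mesh, and $u,v,u',v'$ lie across their remaining four sides. Within a stencil, one letter denotes both a vertex and the value at it.

Given a bounded function $f_0$ on $\Lambda$, the scheme produces functions $f_n$ on $\Lambda_n$. We have $f_{n+1}=f_n$ on $\Lambda_n$, and the value of $f_{n+1}$ at the midpoint of $pq$ is
\begin{equation}\label{rule}
\tfrac12\,(p+q)\ +\ 2\omega\,(c+c')\ -\ \omega\,(u+u'+v+v')\,.
\end{equation}
Let $L_n$ be the piecewise linear interpolant of $f_n$. The scheme {\em converges} if $L_n$ converges uniformly for every bounded~$f_0$. If $f_0$ equals one at the origin and zero elsewhere, the limit is the compactly supported {\em refinable function}~$\varphi$. Every other limit is a linear combination of its translates.

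We use the first and second moduli of continuity
\begin{align*}
\Omega(f,h)&=\sup_{x,\ |\xi|\le h}|f(x+\xi)-f(x)|\,,\\
\Omega_2(f,h)&=\sup_{x,\ |\xi|\le h}|f(x+\xi)-2f(x)+f(x-\xi)|\,.
\end{align*}
The {\em H\"older exponent} $\alpha_\varphi$ is the supremum of those $\alpha$ for which $\varphi\in C^\alpha$. The sign $\asymp$ means that the ratio of two quantities stays between positive constants.

The limit function on a triangle is determined by the 27 values at graph distance at most two from it. Passing to one of the four subtriangles is a linear map of these values which preserves the space of affine data. The induced maps $T_1,\ldots,T_4$ of the 24-dimensional quotient are, up to transposition and change of basis, the matrices of~\cite{GP}. We let $T_1,T_2,T_3$ correspond to the corner subtriangles. The following result was obtained by computing invariant polytopes.

\smallskip
\noindent\textbf{Theorem A}~\cite{GP}. {\em If $\omega=\frac1{16}$, then $\alpha_\varphi=2$ and $\Omega(\nabla\varphi,h)\asymp h|\log h|^2$. If $\omega=\frac14$, then the scheme diverges.}
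\smallskip

An invariant polytope certifies one value of~$\omega$. A norm common to two values gives a bound between them (see~\cite{CCGP} for this approach). However, as $\omega\to\frac14$ the joint spectral radius tends to one, and several further products become s.m.p.\ in the limit. We therefore need an argument that is exact for a continuum of parameters and survives this degeneration. We do not use Theorem~A; it is recovered as a special case.

\section{The main results}\label{s3}

\subsection{The criterion of convergence and the exponent}

We set
\begin{equation}\label{rho}
\rho(\omega)\ =\ \left\{
\begin{array}{ll}
\frac12-6\omega\,, & \omega\le0\,,\\[1mm]
\frac14\bigl(1+\sqrt{1-16\omega}\,\bigr)\,,\quad & 0\le\omega\le\frac1{16}\,,\\[1mm]
4\omega\,, & \frac1{16}\le\omega\le\frac14\,,
\end{array}\right.
\qquad \alpha(\omega)=-\log_2\rho(\omega)\,.
\end{equation}

\begin{theorem}\label{th1}
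The Butterfly scheme on the regular mesh converges if and only if $-\frac1{12}<\omega<\frac14$. For such $\omega$ the following hold.

\noindent{\rm (a)} The H\"older exponent is $\alpha_\varphi=\alpha(\omega)$.

\noindent{\rm (b)} The function $\varphi$ is continuously differentiable if and only if $0<\omega<\frac18$.

\noindent{\rm (c)} Let $0<h<\frac12$. If $\omega\ne\frac1{16}$, then $\Omega_2(\varphi,h)\asymp h^{\alpha(\omega)}$. If $\omega=\frac1{16}$, then $\Omega_2(\varphi,h)\asymp h^2|\log h|^2$ and $\Omega(\nabla\varphi,h)\asymp h|\log h|^2$.
\end{theorem}

\begin{cor}\label{c1}
For every $\omega\in(-\frac1{12},\frac14)$, the joint spectral radius of $T_1,\ldots,T_4$ is $\rho(\omega)$, and each of $T_1,T_2,T_3$ is an s.m.p.
\end{cor}

\begin{remark}{\em Formula (\ref{rho}) agrees with the values computed in~\cite{GP}. For instance, at $\omega=\frac1{64},\frac2{64},\frac5{64},\frac{15}{64}$ it gives $1.1000$, $1.2284$, $1.6781$, $0.0931$. It also shows that $\omega=\frac1{16}$ is the unique point of maximal regularity.}
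\end{remark}

\subsection{Notation and auxiliary facts}

The norm of a function is its supremum norm, and operators carry the induced norm. The letter $C$ denotes constants that may depend on~$\omega$. Put
$$
\Delta_if_n(x)=f_n(x+2^{-n}e_i)-f_n(x)\,,\qquad D_n=\max_{i,j}\|\Delta_i\Delta_jf_n\|\,.
$$
The lower bounds in Theorem~\ref{th1} come from eigenvalues at a single vertex and are elementary. The substance is the following upper bound.

\begin{theorem}\label{th2}
Let $-\frac1{12}<\omega<\frac14$. Then $D_n\le C\rho(\omega)^nD_0$ if $\omega\ne\frac1{16}$, and $D_n\le C(n+1)^24^{-n}D_0$ if $\omega=\frac1{16}$. The constant does not depend on~$f_0$.
\end{theorem}

The passage from differences to the limit function is standard. We include it for completeness.

\begin{lemma}\label{l1}
We have $\|L_{n+1}-L_n\|\le CD_n$. If $\sum D_k<\infty$, then $L_n$ converges uniformly to a function $f$, and
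\begin{align*}
\Omega_2(f,2^{-n})&\le C\sum_{k\ge n}D_k\,,\\
\Omega(f,2^{-n})&\le C\Bigl(2^{-n}\|f_0\|+\sum_{k<n}2^{k-n}D_k+\sum_{k\ge n}D_k\Bigr).
\end{align*}
If $\sum2^kD_k<\infty$, then $f\in C^1$ and $\Omega(\nabla f,2^{-n})\le C\sum_{k\ge n}2^kD_k$. All this remains true if the tension varies from vertex to vertex within a bounded set.
\end{lemma}
{\tt Proof.} The function $L_{n+1}-L_n$ vanishes on $\Lambda_n$. At the midpoint of $pq$ it equals $-\omega\,[(u-2c+v)+(u'-2c'+v')]$. Hence it is bounded by $CD_n$, and its gradient by $C2^nD_n$. The jump of $\nabla L_n$ across $pq$ is proportional to $2^n(c+c'-p-q)$. So the oscillation of $\nabla L_n$ on a disc of radius $2^{1-n}$ is at most $C2^nD_n$, and $\Omega_2(L_n,2^{-n})\le CD_n$. All the assertions now follow from $f=L_n+\sum_{k\ge n}(L_{k+1}-L_k)$.
{\hfill$\Box$}

\section{Proofs of the main results}\label{s4}

We first split the evolution of second differences into a univariate scheme $U$ and a bivariate scheme $B$ with a small stencil. We then estimate the powers of each.

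\smallskip
\textbf{Step 1. Factorization}
\smallskip

Associate with $f_n$ the formal series $F_n(z)=\sum_{k\in\Lambda}f_n(2^{-n}k)z^k$, where $z^{e_i}=z_i$ and $z_1z_2z_3=1$. Let $\Sigma_l$ be the sum of the monomials $z^k$ with $|k|^2=l$. Rule~(\ref{rule}) reads $F_{n+1}(z)=A(z)F_n(z^2)$ with $A=1+\frac12\Sigma_1+2\omega\Sigma_3-\omega\Sigma_7$. The identities
$$
\prod_i(1+z_i^{-1})=2+\Sigma_1,\quad \Sigma_1^2=6+2\Sigma_1+2\Sigma_3+\Sigma_4,\quad \Sigma_1\Sigma_3=2\Sigma_1+2\Sigma_4+\Sigma_7
$$
give the classical factorization (see \cite{DLM,DL})
$$
A(z)=b(z)\prod_i(1+z_i^{-1})\,,\qquad b=\tfrac12-6\omega+2\omega\Sigma_1-\omega\Sigma_3\,.
$$
The operator $\Delta_i$ multiplies the series by $z_i^{-1}-1$. Therefore the third differences
$$
g_n(x)=\Delta_1\Delta_2\Delta_3f_n(x)=\sum_{i=1}^3\bigl[f_n(x+2^{-n}e_i)-f_n(x-2^{-n}e_i)\bigr]
$$
satisfy $g_{n+1}=Bg_n$, where $B$ is the scheme with symbol~$b$. It multiplies each old value by $\frac12-6\omega$ and assigns to the midpoint of $pq$ the value $2\omega(p+q)-\omega(c+c')$. In particular,
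\begin{equation}\label{normB}
\|B\|=\max\bigl\{\,|\tfrac12-6\omega|\,,\ 6|\omega|\,\bigr\}.
\end{equation}
Substituting $(z_1,z_2,z_3)=(z,z^{-1},1)$ in $b$ gives the symbol of the univariate scheme
$$
(U\mu)_{2j}=(\tfrac12-2\omega)\mu_j-\omega(\mu_{j-1}+\mu_{j+1})\,,\qquad (U\mu)_{2j+1}=2\omega(\mu_j+\mu_{j+1})\,.
$$
This is the second difference scheme of the four-point scheme.

\begin{lemma}\label{l2}
For all $n$ we have $\ D_n\le CD_0\Bigl(\|U^n\|+\sum_{k<n}\|U^{n-1-k}\|\,\|B^k\|\Bigr)$.
\end{lemma}
{\tt Proof.} Each $-\Delta_i$ is a sum of shifts of the other two differences. By symmetry, it thus suffices to estimate $m_n=\Delta_1\Delta_2f_n$. These functions are generated by the scheme with symbol $(1+z_3^{-1})b(z)$, and $\Delta_3m_n=g_n$.

Call $\{2^{-k}(je_1+le_3)\,|\,l\in\z\}$ the $j$-th row of~$\Lambda_k$. Because of the factor $1+z_3^{-1}$, the sum of every second coefficient of this symbol along a row equals the sum of all coefficients of $b$ along that row. Hence data that are constant on rows remain so, and their values evolve by~$U$.

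Fix $x\in\Lambda_n$ and draw the line through $x$ orthogonal to~$e_3$. For $k\le n$, let $\mu^k_j$ be the value of $m_k$ at a point of the $j$-th row nearest to this line. The number $\mu^{k+1}_j$ is a combination of values of $m_k$ within a bounded number of steps from the line. Each of these differs from the selected value in its row by at most $C\|g_k\|$. Thus
$$
\|\mu^{k+1}-U\mu^k\|\le C\|g_k\|\le C\|B^k\|D_0\,.
$$
Since $m_n(x)$ is an entry of $\mu^n$ and $\|\mu^0\|\le D_0$, the lemma follows.
{\hfill$\Box$}

\smallskip
\textbf{Step 2. Analysis of the scheme $U$}
\smallskip

For $0<\omega\le\frac1{16}$ the rate below is the known one for the four-point scheme (see \cite{Du,Ri}). One short argument covers both this case and larger~$\omega$.

\begin{lemma}\label{l3}
If $0<\omega<\frac1{16}$, then $\|U^n\|\le C\rho(\omega)^n$. If $\omega=\frac1{16}$, then $\|U^n\|\le C(n+1)4^{-n}$. If $\frac1{16}<\omega<\frac14$, then $\|U^n\|\le C(4\omega\theta)^n$ for some $\theta<1$.
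\end{lemma}
{\tt Proof.} Put $\kappa_j=2\mu_j-\mu_{j-1}-\mu_{j+1}$ and $y_j=(\mu_j,\kappa_j)^T$. The corresponding vectors for $U\mu$ are $y'_{2j}=M_0y_j$ and $y'_{2j+1}=\frac12M_1(y_j+y_{j+1})$, where
$$
M_0=\begin{pmatrix}\frac12-4\omega&\omega\\1-16\omega&4\omega\end{pmatrix},\qquad
M_1=\begin{pmatrix}4\omega&0\\16\omega-1&-2\omega\end{pmatrix}.
$$
For $0<\omega\le\frac1{16}$, the matrix $M_0$ dominates the moduli of the entries of both matrices. Hence $\|U^n\|\le C\|M_0^n\|$. The characteristic polynomial of $M_0$ is $\lambda^2-\frac12\lambda+\omega$, which gives the first two assertions.

Let $\frac1{16}<\omega<\frac14$. Put $\varepsilon=2-\frac1{8\omega}\in(0,\frac32)$ and $\ell=(\frac\varepsilon2-\frac{2\varepsilon^2}9)^{1/2}>0$. In the coordinates $\mu$ and $(\kappa-\frac43\varepsilon\mu)/(4\ell)$ we have
$$
\frac{M_0}{4\omega}=\begin{pmatrix}1-\frac\varepsilon2&\ell\\-\ell&1-\frac\varepsilon2\end{pmatrix}+\frac\varepsilon6\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad
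\frac{M_1}{4\omega}=\begin{pmatrix}1&0\\0&-\frac12\end{pmatrix}.
$$
The Euclidean norm of the second matrix is one. That of the first is at most
$$
\theta_0=\Bigl(1-\frac\varepsilon2+\frac{\varepsilon^2}{36}\Bigr)^{1/2}+\frac\varepsilon6\ <\ 1\,.
$$
So one step of $U/(4\omega)$ does not increase $\sup_j|y_j|$, and it gains the factor $\theta_0$ at even indices. One of any two consecutive indices is even. Therefore two steps multiply $\sup_j|y_j|$ by at most $\frac12(1+\theta_0)$.
{\hfill$\Box$}

\smallskip
\textbf{Step 3. Analysis of the scheme $B$}
\smallskip

Let $R_s$ be the scheme that multiplies each old value by $s$ and assigns to the midpoint of $pq$ the value
\begin{equation}\label{R}
\tfrac14\,(c+c')-\tfrac12\,(p+q)\,.
\end{equation}
Then $B=-4\omega R_s$ with $s=\frac32-\frac1{8\omega}$. The interval $\frac1{18}\le\omega<\frac14$ corresponds to $-\frac34\le s<1$.

\begin{theorem}\label{th3}
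If $-\frac34\le s<1$, then $\|R_s^n\|\le3\max\{1,(1-s)^{-1}\}$ for all~$n$.
\end{theorem}

We postpone the proof to Appendix~1.

\begin{remark}{\em There is no room to spare in Theorem~\ref{th3}. For every $s$, the alternating sum of the six values around a vertex keeps its modulus forever. At $s=1$ the scheme also reproduces all data whose sum over each triangle is zero. The proof bounds the values by one and, simultaneously, their deviation from such data by a multiple of $1-s$. These auxiliary bounds play a role similar to that of the extra initial vertices in~\cite{GP}.}
\end{remark}

\textbf{The proof of Theorem~\ref{th2}}
\smallskip

For $\omega=0$ we have $L_n=L_0$, and the claim is clear. For other $\omega$ we insert in Lemma~\ref{l2} the following bounds, valid up to constant factors, with $\rho=\rho(\omega)$.
\begin{center}
\begin{tabular}{|c|cc|}\hline
$\omega$ & $\|U^n\|$ & $\|B^n\|$\\ \hline
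$(-1/12,\,0)$ & $(1/2-4\omega)^n$ & $\rho^n$\\
$(0,\,1/18)$ & $\rho^n$ & $\max\{1/2-6\omega,\,6\omega\}^n$\\
$[1/18,\,1/16)$ & $\rho^n$ & $(4\omega)^n$\\
$1/16$ & $(n+1)4^{-n}$ & $4^{-n}$\\
$(1/16,\,1/4)$ & $(\theta\rho)^n$ & $\rho^n$\\ \hline
\end{tabular}
\end{center}
The bounds for $U$ follow from $\|U\|=\frac12-4\omega$ in the first line and from Lemma~\ref{l3} in the others. Those for $B$ follow from (\ref{normB}) in the first two lines and from Theorem~\ref{th3} in the others.

In every line except the fourth, one rate is $\rho$ and the other is strictly smaller. In the second line this holds because $6\omega<\frac13<\rho$ and $\sqrt{1-16\omega}>1-24\omega$; in the third, because $4\omega<\frac14<\rho$. Hence $D_n\le C\rho^nD_0$. The fourth line gives $D_n\le C(n+1)^24^{-n}D_0$.
{\hfill$\Box$}

\smallskip
\textbf{Step 4. The scheme near a vertex}
\smallskip

With Section~\ref{s5} in view, we allow a vertex $O$ of any valence $N\ge3$, surrounded by vertices of valence six. The computation is well known \cite{SDL,Z}. Suppose the value at $O$ is zero. Let $r_j$, $j\in\z/N\z$, be the values at its neighbors. Let $b_{j+1/2}$ be the value across the edge $r_jr_{j+1}$, and $t_j$ the value next beyond $r_j$ on the ray from~$O$. At the next level these values are
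\begin{align*}
r_j'&=\tfrac12r_j+2\omega(r_{j-1}+r_{j+1})-\omega(r_{j-2}+r_{j+2}+b_{j-1/2}+b_{j+1/2})\,,\\
b_{j+1/2}'&=\tfrac12(r_j+r_{j+1})+2\omega b_{j+1/2}-\omega(r_{j-1}+r_{j+2}+t_j+t_{j+1})\,,\\
t_j'&=r_j\,.
\end{align*}
The discrete Fourier transform splits this map into the blocks
$$
\begin{pmatrix}
\frac12+2\omega+4\omega x-4\omega x^2&-2\omega\cos\frac\vartheta2&0\\[1mm]
(1+2\omega-4\omega x)\cos\frac\vartheta2&2\omega&-2\omega\cos\frac\vartheta2\\[1mm]
1&0&0
\end{pmatrix},\quad \vartheta=\frac{2\pi l}N,\ \ x=\cos\vartheta.
$$
Their characteristic polynomials are $P_x(\lambda)=\lambda^3-c_1\lambda^2+c_2\lambda-c_3$, where
\begin{equation}\label{char}
\begin{array}{c}
c_1=\frac12+4\omega(1+x-x^2)\,,\qquad c_3=2\omega^2(1+x)\,,\\[1mm]
c_2=\omega(2+x)+6\omega^2(1+x-2x^2)\,.
\end{array}
\end{equation}
In particular, $P_1(\lambda)=(\lambda-4\omega)(\lambda^2-\frac12\lambda+\omega)$.

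\smallskip
\textbf{The proof of Theorem~\ref{th1} and Corollary~\ref{c1}}
\smallskip

Let $f_0$ be the initial data of~$\varphi$. Apply the block $\vartheta=0$ to the symmetric data $1-f_n$, starting with the vector $(1,1,1)^T$. The numbers $a_n=1-f_n(2^{-n}e_1)$ satisfy the recurrence with characteristic polynomial $P_1$, and $a_0=1$, $a_1=\frac12$, $a_2=\frac14-\omega+4\omega^2$. Hence
\begin{equation}\label{gf}
\sum_{n\ge0}a_nt^n\ =\ \frac{(1-2\omega t)^2}{(1-4\omega t)(1-\frac12t+\omega t^2)}\,.
\end{equation}
For $\omega\ge\frac14$ this function has a pole in the closed unit disc. So $a_n\not\to0$, and the scheme diverges. For $0\le\omega<\frac14$, the only pole of smallest modulus is $1/\rho(\omega)$. It is simple if $\omega\ne\frac1{16}$ and triple if $\omega=\frac1{16}$. For large $n$ we thus have $|a_n|\asymp\rho(\omega)^n$ and $|a_n|\asymp n^24^{-n}$, respectively. Since $f_n$ is even, $-2a_n$ is its central second difference at the origin.

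For $\omega<0$ we use Step~1, which gives $g_n(e_1)=-(\frac12-6\omega)^n$. If $\omega\le-\frac1{12}$, this does not tend to zero, and the scheme diverges. Otherwise it gives $D_n\ge\frac12\rho(\omega)^n$. Note that a mixed second difference $c+c'-p-q$ is a difference of two central second differences at the midpoint of~$pq$.

For $-\frac1{12}<\omega<\frac14$, Theorem~\ref{th2} and Lemma~\ref{l1} give convergence and the upper bounds in~(c). Since $\varphi=f_n$ on $\Lambda_n$, the preceding estimates give the lower bounds for $\Omega_2$ at $h=2^{-n}$, and hence for all $h$ by monotonicity. The lower bound for the gradient follows from $\Omega_2(\varphi,h)\le h\,\Omega(\nabla\varphi,h)$. This proves~(c). Lemma~\ref{l1} also gives $\alpha_\varphi\ge\alpha(\omega)$, and (c) gives the converse inequality. This proves~(a).

We have $\rho(\omega)<\frac12$ precisely when $0<\omega<\frac18$, and then $\varphi\in C^1$ by Lemma~\ref{l1}. Otherwise $\Omega_2(\varphi,h)$ is not $o(h)$, so $\varphi\notin C^1$. This proves~(b).

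Finally, the largest second difference within the 27 points is a norm on the quotient by affine data. Extending local data by zero and applying Theorem~\ref{th2}, we see that the joint spectral radius is at most $\rho(\omega)$. The lower bounds above were obtained at one fixed vertex, so they apply to the powers of each corner matrix. This proves Corollary~\ref{c1}.
{\hfill$\Box$}

\section{Applications: arbitrary triangulations}\label{s5}

The stencil (\ref{stencil}) makes sense on any triangulation of a closed surface, although some of its vertices may coincide. We regard all triangles as equilateral and define $L_n$ as before. New vertices have valence six, and old ones keep their valence. Vertices of valence other than six are called {\em extraordinary}. It turns out that they do not reduce the interval of convergence.

\begin{theorem}\label{th4}
If $-\frac1{12}<\omega<\frac14$, then for every finite triangulation of a closed surface and all initial data, the Butterfly scheme converges uniformly to a H\"older continuous function. For no other $\omega$ does it converge on all such triangulations.
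\end{theorem}

We need the following fact, proved in Appendix~2.

\begin{lemma}\label{l4}
If $-\frac1{12}<\omega<\frac14$ and $-1\le x\le1$, then all roots of $P_x$ lie in the open unit disc.
\end{lemma}

\noindent{\tt Proof of Theorem~\ref{th4}.} The last assertion follows from Theorem~\ref{th1} applied to a large regular torus. For the first we use the usual decomposition into rings (cf.~\cite{Re}). After several refinements, we may assume that the extraordinary vertices are far from each other. Let $O$ be one of them. Let $V_j(n)$ be the maximum of $|f_n-f_0(O)|$ over the vertices of level $n$ at graph distance at most $j$ from~$O$.

By Step~4 and Lemma~\ref{l4}, $V_2(n)$ decays exponentially. A new vertex at distance three is the midpoint of an edge $pq$ with $p$ adjacent to~$O$. In its stencil only $v$ and $v'$ can be at distance three. Therefore
$$
V_3(n+1)\le2|\omega|\,V_3(n)+CV_2(n)\,.
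$$
For $j\ge4$, the stencils producing the vertices at distance at most $j$ lie within distance $j-1$, so $V_j(n+1)\le CV_{j-1}(n)$. Consequently $V_{20}(n)\le C\theta^n$ for some $\theta$ with $\rho(\omega)<\theta<1$.

Fix a point $y$ and a level~$n$. Let $m\le n$ be the first level at which the triangle containing $y$ is at graph distance at least five from all extraordinary vertices. If there is no such level, then $|L_{n+1}(y)-L_n(y)|\le C\theta^n$ by the bound for $V_{20}(n)$. Otherwise, from level $m$ on, the values on that triangle are computed from its 27 surrounding values as on the regular mesh. If $m>0$, those values lie within distance 20 of an extraordinary vertex. So in any case their oscillation is at most $C\theta^m$. Theorem~\ref{th2} and Lemma~\ref{l1} give $|L_{n+1}(y)-L_n(y)|\le C\theta^m\theta^{n-m}$.

Thus $\|L_{n+1}-L_n\|\le C\theta^n$. Since $L_{n+1}-L_n$ is piecewise linear on a mesh of size $2^{-n-1}$, the limit exists and is H\"older continuous.
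{\hfill$\Box$}

\begin{remark}{\em Theorem~\ref{th4} makes no claim about smoothness at extraordinary vertices. That property depends on the valence and may fail even for $\omega=\frac1{16}$, see~\cite{Z}.}
\end{remark}

\section{Applications: variable tension}\label{s6}

To control the shape of a surface locally, one lets the tension depend on the point. We return to the regular mesh and compute the value at each new vertex $x$ by (\ref{rule}) with $\omega=\omega(x)$.

\begin{theorem}\label{th5}
Let $I$ be a compact subset of $(-\frac1{12},\frac14)$ and let $\omega:\re^2\to I$ be uniformly continuous. Then, for all bounded initial data, the scheme converges uniformly, and the H\"older exponent of the limit is at least $\min_I\alpha$. If $I\subset(0,\frac18)$, then the limit is continuously differentiable.
\end{theorem}
{\tt Proof.} Take any $\theta$ with $\max_I\rho<\theta<1$. For a fixed $k$, a second difference of $f_{n+k}$ is a linear functional of a bounded number of values of~$f_n$. It vanishes on affine data, whatever the tensions. Hence it is a combination of nearby second differences of $f_n$, with coefficients depending continuously on finitely many tensions.

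By Theorem~\ref{th2}, for each constant tension in $I$ there is $k$ such that $D_{n+k}\le\frac14\theta^kD_n$. With $\frac12$ in place of $\frac14$, this persists for nearby constant tensions. By compactness, passing to a common multiple, we find one $k$ with $D_{n+k}\le\frac12\theta^kD_n$ for all constant tensions in~$I$.

For the given function $\omega$, the tensions involved in one second difference of $f_{n+k}$ differ from each other by $o(1)$ as $n\to\infty$, uniformly in the position. Hence $D_{n+k}\le\theta^kD_n$ for large $n$, and $D_n\le C\theta^n$. It remains to apply Lemma~\ref{l1}.
{\hfill$\Box$}

\section*{Appendix 1. Proof of Theorem~\ref{th3}.}

Put $\delta=1-s$ and $h_n=R_s^nh_0$, where $\|h_0\|\le\frac13\min\{1,\delta\}$. We prove by induction that $\|h_n\|\le1$. For $n\le2$ this follows from $\|R_s\|\le\frac32$.

\smallskip
\textbf{Rings}
\smallskip

The {\em ring} of a vertex is the vector $r=(r_0,\ldots,r_5)$ of values at its neighbors, in cyclic order. Define
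$$
(Kr)_j=\tfrac14(r_{j-1}+r_{j+1})-\tfrac12r_j\,.
$$
The operator $K$ has norm one and annihilates constant vectors. If the value at the vertex is $a$, then by (\ref{R}) its ring after one step is $-\frac12a+Kr$, the scalar being added to every entry. After $k\ge1$ steps the ring is
\begin{equation}\label{ring}
-\tfrac12\,s^{k-1}a+K^kr\,.
\end{equation}
The operators $K^2$ and $K^3$ are circulants with first rows
\begin{equation}\label{rows}
\tfrac1{16}(6,-4,1,0,1,-4)\,,\qquad \tfrac1{64}(-20,15,-6,2,-6,15)\,.
\end{equation}

Consider a stencil (\ref{stencil}) of level~$m$. At level $m+1$, the values at the midpoints of $pq$, $cq$, $cp$ are
\begin{equation}\label{birth}
a=\frac{c+c'}4-\frac{p+q}2\,,\quad \beta=\frac{p+v}4-\frac{c+q}2\,,\quad \gamma=\frac{q+u}4-\frac{c+p}2\,.
\end{equation}
A prime will denote the mirror image in the line~$pq$. The ring of the new vertex $a$ is
\begin{equation}\label{newring}
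r=(sp,\,\gamma,\,\beta,\,sq,\,\beta',\,\gamma')\,.
\end{equation}
At level $m+2$, the value at the midpoint of the edge $a\gamma$ is $\nu-\frac\delta4p$, where
\begin{equation}\label{nu}
\nu=\frac{p+\beta}4-\frac{a+\gamma}2=\frac{13p+v-2c'-2u}{16}\,.
\end{equation}

Let $n\ge3$ and suppose that $\|h_k\|\le1$ for all $k<n$. The values of $h_n$ on $\Lambda_{n-1}$ are at most $|s|$ in modulus. Every other vertex of $\Lambda_n$ is the midpoint of an edge of level $n-1$, and there are two types.

{\em Type I.} The edge joins the midpoints of two edges of level $n-2$ issuing from a vertex~$y$. By (\ref{nu}), the value to be estimated is
\begin{equation}\label{typeI}
J=\Bigl(\frac{13}{16}-\frac\delta4\Bigr)a+\frac b{16}-\frac{r_j+r_{j+3}}8\,.
\end{equation}
Here $a$ and $r$ are the value and the ring of $y$ at level $n-2$. The value $b$, of the same level, is taken at distance $\sqrt3$ mesh steps from $y$, in a direction orthogonal to the line $r_jr_{j+3}$.

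{\em Type II.} The edge has an end $y\in\Lambda_{n-2}$, so the value belongs to the ring of $y$ at level~$n$. If $y\in\Lambda_0$, then (\ref{ring}) bounds it by $\frac32\|h_0\|\le1$. Otherwise $y$ first appears at some level $m+1$. The value is then an entry of (\ref{ring}) with $k=n-m-1\ge2$, and with $a$ and $r$ given by (\ref{birth}) and~(\ref{newring}). By the two symmetries of the stencil, the entries 0 and 3 are treated alike, and so are the entries $1,2,4,5$.

\smallskip
\textbf{The case $-\frac34\le s<0$}
\smallskip

For Type I we have $|J|\le\frac9{16}+\frac5{16}<1$. For Type II, the value is at most $\frac12|s|+\|K^2r\|$ in modulus. By (\ref{rows})--(\ref{newring}),
\begin{align*}
64(K^2r)_0&=(18+24s)p-12q+6(c+c')-4(u+u')+v+v'\,,\\
64(K^2r)_2&=(15+4s)p-(18+16s)q-4c-2c'-4u+6v+v'\,.
\end{align*}
The moduli of the coefficients sum to $52-24|s|$ and $50-20|s|$. After adding $32|s|$, both sums are at most~$59$. This completes the induction for negative~$s$.

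\smallskip
\textbf{The case $0\le s<1$. Auxiliary bounds}
\smallskip

Consider a triangle with values $a_1,a_2,a_3$. Let $b_i$ be the value across the side opposite to $a_i$, and let $\hat a_i$ be the value that the next step assigns to the midpoint of that side. Put
$$
\tau=\sum a_i\,,\qquad d_i=a_i-b_i\,,\qquad \eta_i=a_i-\hat a_i=\frac\tau2+\frac{d_i}4\,,\qquad \sigma=3\tau+\sum d_i\,.
$$
We claim that all triangles of all levels up to $n$ satisfy
\begin{equation}\label{aux}
|d_i|\le4\delta\,,\qquad|\eta_i|\le3\delta\,,\qquad|\sigma|\le20\delta\,.
\end{equation}
The first inequality says that any two values at distance $\sqrt3$ mesh steps differ by at most~$4\delta$.

At level zero, (\ref{aux}) follows from $\|h_0\|\le\frac\delta3$. Suppose it holds at a level $k<n$, where also $\|h_k\|\le1$. We mark the quantities of a subtriangle by a star.

The central subtriangle has the values $\hat a_i$, and the values across its sides are~$sa_i$. Hence
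$$
\tau^*=\tau-\sum\eta_i=\frac{\tau-\sigma}4=-\eta_1-\frac{d_2+d_3}4\,,\qquad d_i^*=\delta a_i-\eta_i\,,
$$
$$
\eta_i^*=\frac{\delta a_i}4-\frac\sigma8-\frac{d_i}{16}\,,\qquad \sigma^*=4\tau^*-s\tau=4\delta\tau^*-s\sigma\,.
$$
Thus $|\tau^*|\le5\delta$, $|d^*_i|\le4\delta$, $|\eta_i^*|\le(\frac14+\frac52+\frac14)\delta=3\delta$, and $|\sigma^*|\le20\delta(\delta+s)=20\delta$.

The corner subtriangle at $a_1$ has the values $sa_1,\hat a_2,\hat a_3$. Hence
$$
\tau^*=-\delta a_1-\frac{d_2+d_3}4\,,\qquad d_1^*=\eta_1-\delta a_1\,,
$$
so $|\tau^*|\le3\delta$ and $|d_1^*|\le4\delta$. Let $r$ be the ring of $a_1$ and let $E_j=r_{j+1}-r_{j-1}$. Then $|E_j|\le4\delta$ and $E_{j-1}+E_{j+1}+E_{j+3}=0$. Up to sign, $d_2^*$ and $d_3^*$ are among the numbers $(KE)_j=-\frac12E_j-\frac14E_{j+3}$, so they are at most $3\delta$ in modulus. Therefore $|\eta_i^*|\le\frac52\delta$ and $|\sigma^*|\le(9+4+3+3)\delta=19\delta$. This proves~(\ref{aux}).

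\smallskip
\textbf{The case $0\le s<1$. Vertices of Type I}
\smallskip

Suppose first that $y\in\Lambda_{n-3}$, and let $a^\circ,r^\circ$ be its value and ring at level $n-3$. Then $a=sa^\circ$, and
$$
r_j+r_{j+3}=-a^\circ+\tfrac14\sum_\pm\bigl[(r^\circ_{j\pm2}-r^\circ_j)+(r^\circ_{j\pm1}-r^\circ_{j+3})\bigr].
$$
Each of the four differences is at most $4\delta$ in modulus. Hence
$$
|J|\le\tfrac{13}{16}s+\tfrac1{16}+\tfrac18(1+4\delta)=1-\tfrac5{16}\delta\,.
$$

Now let $y$ first appear at level $n-2$, and use (\ref{birth}) and (\ref{newring}) with $m=n-3$. Up to symmetry there are two possibilities. If $\{r_j,r_{j+3}\}=\{sp,sq\}$, then we may take $b=sc$. Substituting $p+q=\frac12(c+c')-2a$ in (\ref{typeI}), we get
$$
J=\Bigl(1-\frac\delta2\Bigr)a+\frac{a-sc'}{16}\,,\qquad |J|\le1-\frac\delta2+\frac{4\delta}{16}\le1\,.
$$
Here we used (\ref{aux}) at level $n-2$. If $\{r_j,r_{j+3}\}=\{\beta,\gamma'\}$, then
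$$
J=\Bigl(\frac{13}{16}-\frac\delta4\Bigr)a+\frac{b+c+c'}{16}+\frac{(p-v)+(q-u')}{32}\,,\qquad |J|\le1-\frac\delta4+\frac{8\delta}{32}=1\,.
$$

\smallskip
\textbf{The case $0\le s<1$. Vertices of Type II}
\smallskip

The values of levels $m$, $m+1$, $m+2$ are at most one in modulus, since $m+2<n$. Put $W_k=-\frac12sa+K^kr$. For $k\ge2$, the vector (\ref{ring}) is the convex combination $s^{k-2}W_k+(1-s^{k-2})K^kr$, where $0^0=1$. So it suffices to prove that $\|W_k\|\le1$ for all $k\ge1$.

For $k\ge1$ we have
\begin{align*}
W_{k+3}(j)={}&\tfrac9{16}W_{k+1}(j)+\tfrac18\bigl[W_{k+1}(j-2)+W_{k+1}(j+2)\bigr]\\
&+\tfrac3{32}\bigl[W_k(j-1)+W_k(j+1)\bigr].
\end{align*}
Indeed, the weights sum to one, which accounts for the constant term. It remains to check the identity on the Fourier modes $\pm1,\pm2,3$, where $K$ has the eigenvalues $-\frac14,-\frac34,-1$, and this is immediate. As the weights are positive, only $k=1,2,3$ need to be considered. The vector $W_1=s(-\frac12a+Kr)+\delta Kr$ is a convex combination of the ring at level $m+2$ and of $Kr$. Hence $\|W_1\|\le1$.

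For $k=2,3$ write $W_k=sX_k+\delta Y_k$, where
$$
X_k=-\tfrac12a+K^k(p,\gamma,\beta,q,\beta',\gamma')\,,\qquad Y_k=K^k(0,\gamma,\beta,0,\beta',\gamma')\,.
$$
By symmetry, it suffices to treat the entries $W_2(0)$, $W_2(2)$, $W_3(3)$, $W_3(1)$. We assign to them the numbers
$$
\kappa=\tfrac{24}{64},\ \ \tfrac{20}{64},\ \ \tfrac{22}{64},\ \ \tfrac{21}{64}\,,
$$
respectively. Each is the total modulus of the two coefficients in (\ref{rows}) that meet the zeros in~$Y_k$. Thus the corresponding entry of $Y_k$ is at most $1-\kappa$ in modulus. We show that the entry of $X_k$ is at most $1+\kappa\delta$.

Let $t$ be the value of level $m$ across the edge $cu$ from~$p$. Let $\chi=\frac14(p+t)-\frac12(c+u)$ be the new value on that edge, and put $\zeta=(\beta-v)+(\beta'-v')$. Substituting (\ref{rows}), (\ref{birth}), and (\ref{nu}), we obtain the four identities
\begin{align*}
X_2(0)&=\frac{14p+\chi+\chi'}{16}+\frac{(q-u)+(q-u')}{32}+\frac{(v-t)+(v'-t')}{64}\,,\\
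X_2(2)&=\frac\nu2+\frac{11\beta+5\beta'}{32}+\frac\zeta{32}\,,\\
X_3(3)&=\frac{3\nu+3\nu'}{16}+\frac{2p+39\beta+39\beta'}{128}+\frac{5\zeta}{128}\,,\\
X_3(1)&=\frac{10\nu+3\nu'}{16}+\frac{14p+29\beta+5\beta'}{256}+\frac{3\zeta}{256}\,.
\end{align*}
Each right-hand side is a convex combination of some of $p,\beta,\beta',\chi,\chi',\nu,\nu'$ plus small differences. By (\ref{aux}), the four differences in the first line are at most $4\delta$ each, and $|\zeta|\le6\delta$. Since $\nu-\frac\delta4p$ is a value of level $m+2$, we have $|\nu|\le1+\frac\delta4$, and likewise for~$\nu'$. So the moduli of the four entries exceed one by at most $\delta$ times
$$
\tfrac8{32}+\tfrac8{64}=\tfrac{24}{64}\,,\quad \tfrac18+\tfrac6{32}=\tfrac{20}{64}\,,\quad \tfrac3{32}+\tfrac{30}{128}=\tfrac{21}{64}\,,\quad \tfrac{13}{64}+\tfrac{18}{256}=\tfrac{35}{128}\,.
$$
In each case this number is at most~$\kappa$. Consequently
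$$
|W_k(j)|\le s(1+\kappa\delta)+\delta(1-\kappa)=1-\kappa\delta^2\le1\,.
$$
Hence $\|h_n\|\le1$, and the theorem is proved.
{\hfill$\Box$}

\section*{Appendix 2. Proof of Lemma~\ref{l4}.}

For $\omega=0$ the roots are $\frac12,0,0$. By continuity, it suffices to exclude roots on the unit circle for $-\frac1{12}<\omega<\frac14$. We use~(\ref{char}).

{\em The root $1$.} With $y=4\omega\in(-\frac13,1)$ we have
$$
4P_x(1)=2(1-y)^2+y(1-y)(2-3x+4x^2)+y^2(1-x)^2\,.
$$
This is positive for $y\ge0$. For $y<0$ it is concave in $x$, and its values at $x=1$ and $x=-1$ are $(1-y)(2+y)>0$ and $(1+3y)(2-y)>0$.

{\em The root $-1$.} We have
$$
-P_x(-1)=1+c_1+c_2+c_3=\tfrac32+\omega(6+5x-4x^2)+\omega^2(8+8x-12x^2)\,.
$$
For $\omega\ge0$ this is concave in $x$, positive at $x=1$, and equal to $\frac32(1-4\omega)(1+2\omega)>0$ at $x=-1$. For $\omega<0$ it is positive because $c_1>0$, $|c_2|\le\frac13$, and $c_3\ge0$.

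{\em A conjugate pair $e^{\pm i\psi}$.} The third root is then $c_3$, so $c_1=c_3+2\cos\psi$ and $c_2=1+2c_3\cos\psi$. Hence the number $G=c_2-c_3(c_1-c_3)$ equals one.

If $x\le0$ or $\omega\le0$, then $c_2\le\frac78$, $0\le c_3\le\frac18$, and $c_1\ge-\frac12$. This gives $G\le\frac78+\frac5{64}<1$. If $x>0$ and $\omega>0$, then $c_1-c_3\ge\frac12$ and $c_3\ge2\omega^2$. Therefore
$$
G\le\omega(2+x)+\omega^2(5+6x-12x^2)\le\tfrac1{16}(13+10x-12x^2)<1\,,
$$
since the middle expression increases in $\omega$ on $[0,\frac14]$. Both cases contradict $G=1$.
{\hfill$\Box$}

\end{document}
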